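\documentclass[11pt,oneside]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{example}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\spn}{span}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1.}\ }

\title{Expected Utility or Exponential Dimension:\\ Summarizing Plans under Analytic Recursive Preferences\\ with Persistent Memory}
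\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A history-dependent recursive preference can be compressed in two directions. One can summarize the past, as Haskell's preference-augmented (PA) state does, or the continuation plan, as promised utilities and $\alpha$-vectors do. We study exact compression of plans for real-analytic, strictly monotone recursions with finitely many shocks and a connected continuum of histories.
The least number of continuous statistics of a plan that suffice for every history lies between $p$ and $2p+1$, where $p$ is the rank of a matrix of marginal rates of substitution. We prove that a violation of the sure-thing principle on three events forces $p-1$ to be at least half the sum of the corresponding numbers for those events.
For stationary PA models whose memory is persistent and affects choice, this gives a dichotomy: either preferences are state-dependent expected utility, or $p$ grows exponentially with the horizon. In these models $p$ is bounded, polynomial or subexponential exactly when preferences are expected utility with a linear rank of the same type. The memory relevant for choice then follows a normalized linear update, as in Bayes' rule.
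Without stationarity or persistence, conditional preferences are bilinear of rank at most $p$ after all but a few shock sequences of each length, where the number of exceptions is bounded in terms of $p$ and the number of shocks alone.
\end{abstract}

\section{Introduction}

Dynamic programming (DP) with recursive preferences rests on two summaries. A state summarizes the past, and a continuation utility summarizes the future. For a decision maker (DM) whose preferences depend on history, Haskell~\cite{Haskell} constructs the coarsest summary of the past, the canonical preference-augmented (PA) state. He leaves its size open and names forward-looking targets as a direction for further work.

History dependence also changes the second summary. A plan has one continuation utility for each value of DM's memory, so it is described by a function. In two classical cases this function has a short description. If history is irrelevant, one number suffices, whatever DM's attitudes to risk and time. If DM is a Bayesian expected-utility maximizer with $r$ hidden states, a vector in $\R^r$ suffices~\cite{SS}. Much of the appeal of history-dependent recursive preferences lies in combining learning or habits with departures from expected utility. We ask which combinations still have a short exact description, allowing arbitrary continuous nonlinear encodings. For stationary, analytic, strictly monotone models in which memory persists and matters, the answer is that none do.

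\subsection{Contributions}

All results assume a real-analytic recursion that is strictly increasing in continuation utilities and terminal consumption, at least two shocks, and an open connected set of initial histories (Assumption~\ref{as:analytic}). They concern exact summaries of all plans. The size of such a summary is measured by the \emph{promise dimension} $p$, an ordinal invariant of preferences (Proposition~\ref{prop:dimension}).

\textit{Expansion.} If the sure-thing principle fails on three disjoint nodes $i,j,k$ of the event tree, then
\[
p-1\ \geq\ \tfrac12\bigl[(p_i-1)+(p_j-1)+(p_k-1)\bigr],
\]
where $p_i,p_j,p_k$ are the promise dimensions at those nodes (Theorem~\ref{thm:expansion}). Equality can hold. No stationarity or Markov structure is needed.

\textit{Linearization.} In the same generality, a small summary of plans forces a small linear summary of the initial history. At each date, conditional preferences are bilinear of rank at most $p$ at all but $(|\cS|p^2)^{1+\log_{3/2}p}$ nodes, where $\cS$ is the set of shocks (Theorem~\ref{thm:linear}). This bound does not depend on the date, the horizon or the dimension of the history.

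\textit{Classification.} Consider a stationary PA model whose memory affects choice and has a generically nonsingular update. Either it is state-dependent expected utility, or its promise dimension at horizon $n$ is at least a constant times $(3/2)^{n/3}$. The promise dimension is bounded, polynomial or subexponential if and only if the model is expected utility and its linear rank has the same property (Theorem~\ref{thm:main}). At these scales, nonlinear summaries achieve nothing that linear ones cannot.

\textit{Dynamic programming.} In the subexponential case of that classification, the memory relevant for choice is a ray in a finite-dimensional space. It is updated by matrices, and the summaries of plans are updated by their transposes (Corollary~\ref{cor:DP}).

\subsection{Related Literature}

Four bodies of work bear on these results.

\emph{Recursive preferences.} Our recursion is the full-history representation of~\cite{Haskell}, which builds on~\cite{Koopmans,KP,EZ}. Consistency across all decision trees forces the independence axiom~\cite{Hammond}. On one fixed event tree, as here, dynamic consistency allows many other models~\cite{ES,HS,KMM}. Law invariance~\cite{KS} and statewise monotonicity~\cite{BKL} are known to restrict them. We impose neither condition, and restrict only the dimension of a summary.

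\emph{Separability and aggregation.} The passage from the sure-thing principle~\cite{Savage} to additive utility is due to Debreu and Gorman~\cite{Debreu,Gorman}. Our Lemma~\ref{lem:EU} is a stationary differential version of it. The closest antecedent of our main result is Nataf's theorem~\cite{Nataf}, by which aggregation along rows and along columns can agree only for additive functions. Its consequences for choice under uncertainty are developed in~\cite{MP,Zuber,LRW}. A summary whose dimension does not grow at all leads to a functional equation of Nataf's type, so additivity is to be expected in that extreme case. A summary that gains even one coordinate per period need satisfy no such equation. The expansion inequality is what closes the gap between constant and exponential dimension.

\emph{Finite-dimensional summaries.} Promised utility is a scalar in~\cite{Spear} and a vector indexed by private histories in~\cite{FP}. Linear summaries underlie $\alpha$-vectors~\cite{SS}, observable operator models~\cite{Jaeger} and predictive states~\cite{LSS}. Sums of exponentials give further reductions~\cite{AKLO,PT}. Existing converses concern statistics of return distributions~\cite{Rowland,MGV}, law-invariant criteria for model uncertainty~\cite{Benyamine}, and a class of evaluations of reward streams, whose minimal memory Xu~\cite{Xu} identifies with a Hankel-type rank. We know of no earlier result that derives expected utility from a growth bound on an arbitrary continuous summary.

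\emph{Expansion in algebra.} Theorem~\ref{thm:expansion} is analogous to the Elekes--R\'onyai theorem~\cite{ER} and its version for Hausdorff dimension~\cite{RZ}. He and Starchenko~\cite{HeS} treat sums and products for abstract dimensions when there is no expansion at all. Our proof differentiates a family of linear relations and then bounds the dimension of a product of two spaces. We borrow this device from the proof of Martens' theorem on algebraic curves~\cite[Ch.~IV]{ACGH}. The lower bound in Theorem~\ref{thm:main}(ii) adapts the standard argument for the growth of secant varieties~\cite{Adlandsvik}.

\subsection{Organization}

Section~\ref{sec:prelim} defines the model and the promise dimension. Sections~\ref{sec:expansion} and~\ref{sec:linear} treat full-history preferences. Section~\ref{sec:PA} classifies stationary PA models, and Section~\ref{sec:DP} gives the resulting recursion. Section~\ref{sec:examples} contains examples, and Section~\ref{sec:conclusion} concludes. Proofs are collected in the appendices.

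\section{Preliminaries}\label{sec:prelim}

Analytic always means real-analytic. We write $\cO(\Theta)$ for the analytic functions on an open set $\Theta$.

\subsection{Plans}

Let $\cS$ be a finite set of shocks with $|\cS|\geq2$, and let $\cC$ be a nonempty open interval of consumption levels. A \emph{node} is a word $\nu\in\cS^t$ with $0\leq t\leq T$. Its date is $|\nu|=t$, and the empty word $o$ is the root. We write $\mu\geq\nu$, and say that $\mu$ is \emph{below} $\nu$, if $\nu$ is a prefix of $\mu$, with equality allowed. Two nodes are \emph{disjoint} if neither is below the other.

A \emph{plan} $f\in\cF$ assigns a consumption level $f(\nu)\in\cC$ to each node. A continuation plan $g\in\cF_\nu$ does the same for the nodes below $\nu$. Both $\cF$ and $\cF_\nu$ are open boxes. We write $f|_\nu\in\cF_\nu$ for the restriction of $f$, and $g_\nu f$ for the plan equal to $g$ below $\nu$ and to $f$ elsewhere. The derivative with respect to $f(\mu)$ is $\partial_\mu$.

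The history before date $0$ is a point $\theta$ of a nonempty, open, connected set $\Theta\subseteq\R^d$. It may be the whole vector of earlier consumption, or an initial belief or habit. The history at $\nu$ consists of $\theta$, $\nu$, and the consumption $b_\nu\in\cC^{|\nu|}$ that $f$ prescribes on the way to $\nu$.

\subsection{Preferences}

Let $U_\nu(\theta,f)$ be the continuation utility at $\nu$, and let $U=U_o$.

\begin{assumption}[Analytic recursion]\label{as:analytic}
There is an open interval $I$ with the following properties.

(i) If $|\nu|=T$, then $U_\nu(\theta,f)=u_\nu(\theta,b_\nu,f(\nu))$, where $u_\nu:\Theta\times\cC^{T+1}\to I$ is analytic and has a positive derivative in its last argument.

(ii) If $|\nu|<T$, then
\begin{equation}\label{eq:recursion}
U_\nu(\theta,f)=F_\nu\bigl(\theta,b_\nu,f(\nu),(U_{\nu s}(\theta,f))_{s\in\cS}\bigr),
\end{equation}
where $F_\nu:\Theta\times\cC^{|\nu|+1}\times I^{\cS}\to I$ is analytic and has a positive derivative in each of its last $|\cS|$ arguments.
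\end{assumption}
\noindent
In the notation of~\cite{Haskell}, $F_\nu$ is the composition $W_t(h_t,c,M_t(h_t,\cdot))$ of a time aggregator and a risk aggregator. We do not need this factorization. The assumption excludes kinked aggregators, such as a minimum over finitely many priors.

The \emph{conditional preference} at $(\theta,f,\nu)$ ranks $g\in\cF_\nu$ by $U_\nu(\theta,g_\nu f)$. It depends on $f$ only through $b_\nu$. At the root we denote it by $\succeq_\theta$.

\subsection{Promise Dimension}

The canonical PA state identifies histories that evaluate all plans alike. We make the dual identification, of plans that all histories evaluate alike. By Eq.~\eqref{eq:recursion}, the class of a plan is determined by its current consumption and the classes of its continuations, so these classes form a forward-looking recursive state.

\begin{defn}[Sufficient statistic]
A continuous map $\alpha:\cF\to\R^r$ is \emph{sufficient} for $\Theta'\subseteq\Theta$ if $\alpha(f)=\alpha(f')$ implies $f\sim_\theta f'$ for all $\theta\in\Theta'$.
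\end{defn}

\begin{defn}[Promise dimension]
Let
\[
\cT_\nu(f)\triangleq\spn\{\partial_\mu U_\nu(\cdot,f):\mu\geq\nu\}\subseteq\cO(\Theta).
\]
The \emph{promise dimension} at $\nu$ is $p_\nu\triangleq\max_{f\in\cF}\dim\cT_\nu(f)$, and $p\triangleq p_o$.
\end{defn}
\noindent
Thus $p_\nu$ is the largest rank of a matrix of marginal utilities, with rows indexed by initial histories and columns by nodes. Dividing each row by the marginal utility of one terminal consumption turns the entries into marginal rates of substitution. Hence $p_\nu$ depends only on conditional preferences, and involves no comparison of welfare across histories.

\begin{prop}[Size of a summary]\label{prop:dimension}
Suppose Assumption~\ref{as:analytic} holds.

(i) If $\mu\geq\nu$, then $1\leq p_\mu\leq p_\nu$. Moreover, $p_\nu=1$ if and only if the conditional preferences at $\nu$ do not depend on $\theta$.

(ii) Let $N\leq p$. For almost every $N$-tuple of initial histories, each statistic sufficient for that tuple has at least $N$ coordinates. In particular, each statistic sufficient for $\Theta$ has at least $p$ coordinates.

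(iii) There is an analytic $\alpha:\cF\to\R^{2p+1}$ such that $\alpha(f)=\alpha(f')$ if and only if $f\sim_\theta f'$ for all $\theta\in\Theta$.
\end{prop}
\noindent
This proposition follows from standard arguments. The rest of the paper concerns how $p$ can grow.

\section{Full-History Expansion}\label{sec:expansion}

\subsection{The Sure-Thing Principle}

Recursivity makes the ranking of continuations at one node independent of what happens at disjoint nodes. It does not do the same for tradeoffs between two nodes.

\begin{defn}[Violation]
A triple $(i,j;k)$ of pairwise disjoint nodes is a \emph{violation} of the sure-thing principle if there are $\theta\in\Theta$, plans $f,f'$ that differ only below $i$ and $j$, and $g\in\cF_k$, such that
\[
f\succeq_\theta f'\qquad\text{and}\qquad g_kf\prec_\theta g_kf'.
\]
\end{defn}

\subsection{Main Result}

\begin{thm}[Expansion]\label{thm:expansion}
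Suppose Assumption~\ref{as:analytic} holds. If $(i,j;k)$ is a violation and all three nodes are below $\nu$, then
\begin{equation}\label{eq:expansion}
p_\nu-1\ \geq\ \tfrac12\bigl[(p_i-1)+(p_j-1)+(p_k-1)\bigr].
\end{equation}
\end{thm}
\noindent
The idea of the proof is as follows. If $p_\nu$ is small, many small changes of the plan below $i$ can be offset below $j$, for all histories at once. A violation means that the exchange rate between $i$ and $j$ moves with the plan below $k$. Keeping the offsets exact then requires the products of two spaces of functions of $\theta$ to lie in a small space. But products of analytic functions span a large space. Example~\ref{ex:sharp} shows that Eq.~\eqref{eq:expansion} can hold with equality.

Call a node \emph{critical} if three of its grandchildren form a violation, and conditional preferences depend on $\theta$ at each of the three.

\begin{cor}[Violations are rare]\label{cor:rare}
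Suppose Assumption~\ref{as:analytic} holds. Draw the shocks from any law whose one-step conditional probabilities are all at least $q>0$. The expected number of critical nodes visited is at most $2q^{-2}\log_{3/2}p$, whatever the horizon.
\end{cor}

\section{Linear Memory}\label{sec:linear}

\subsection{Definition}

\begin{defn}[Linear node]
A node $\nu$ is \emph{$r$-linear} if, for each $f\in\cF$, there are a map $\ell:\Theta\to\R^r$ and a continuous map $\alpha:\cF_\nu\to\R^r$ such that $g\mapsto\langle\ell(\theta),\alpha(g)\rangle$ represents the conditional preference at $(\theta,f,\nu)$ for every $\theta$.
\end{defn}
\noindent
The maps may depend on the node and on consumption since date $0$. Given these, the initial history affects choice at an $r$-linear node only through the ray spanned by $\ell(\theta)$.

\subsection{Main Result}

\begin{thm}[Linearization]\label{thm:linear}
Suppose Assumption~\ref{as:analytic} holds. At each date $t\leq T$, at most
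\[
\bigl(|\cS|\,p^2\bigr)^{1+\log_{3/2}p}
\]
of the $|\cS|^t$ nodes fail to be $p$-linear.
\end{thm}
\noindent
For fixed $\cS$, the exceptional nodes are a vanishing fraction once $t$ is large compared with $(\log p)^2$. A bound on the summary of plans therefore bounds the memory of the initial history, however large $d$ is. The converse fails: Section~\ref{sec:examples} gives models with one memory coordinate and exponential promise dimension.

\section{Stationary Preference-Augmented States}\label{sec:PA}

\subsection{Definition}

Let $\cX=\cS\times\cM$, where the memory space $\cM\subseteq\R^d$ is nonempty, open and connected. A PA state $x=(s,m)$ moves to $\Gamma(x,c,s')=(s',\gamma(x,c,s'))$. Let $\cF^0=\cC$ and $\cF^{n+1}=\cC\times(\cF^n)^{\cS}$, so that $n$ counts the shocks still to come.

\begin{defn}[Analytic stationary PA model]\label{def:PA}
The model consists of analytic maps $\gamma:\cX\times\cC\times\cS\to\cM$, $F:\cX\times\cC\times I^{\cS}\to I$ and $U_0:\cX\times\cC\to I$, with $\partial F/\partial v_s>0$ for all $s$ and $\partial U_0/\partial c>0$. Its utilities are
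\[
U_{n+1}(x,(c,f_+))=F\bigl(x,c,(U_n(\Gamma(x,c,s),f_+(s)))_{s\in\cS}\bigr).
\]
\end{defn}
\noindent
Fixing the horizon $n$ and the initial physical state $s$ gives an instance of Assumption~\ref{as:analytic} with $\Theta=\cM$. Let $p_n(s)$ be its promise dimension, and let $p_n=\max_sp_n(s)$.

\begin{assumption}[Persistent and relevant memory]\label{as:memory}
(i) For all $s,s'\in\cS$, the determinant $\det\partial_m\gamma((s,m),c,s')$ is not identically zero in $(m,c)$.

(ii) For some $n_0$, two PA states with the same physical state rank $\cF^{n_0}$ differently.
\end{assumption}
\noindent
Part (i) allows memory to fade at any rate. It holds for geometric averaging, and for Bayes' rule over finitely many fixed models with full support.

\begin{defn}[Expected utility]\label{def:EU}
The model is \emph{expected utility} if there are analytic functions $V_n$ on $\cX\times\cF^n$ for $n\geq1$, and analytic functions $r$ and $\beta_s>0$ on $\cX\times\cC$, such that:

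(i) $V_n(x,\cdot)$ ranks plans as $U_n(x,\cdot)$ does, and has a positive derivative in each terminal consumption;

(ii) $V_1(x,(c,f_+))$ is a sum over $s$ of functions of $(x,c,f_+(s))$, and for $n\geq1$,
\begin{equation}\label{eq:EU}
V_{n+1}(x,(c,f_+))=r(x,c)+\sum_{s\in\cS}\beta_s(x,c)\,V_n(\Gamma(x,c,s),f_+(s)).
\end{equation}
\end{defn}
\noindent
Unrolling Eq.~\eqref{eq:EU} writes $V_n$ as a sum, over shock sequences, of functions of the consumption stream along each sequence. This is expected utility with a state-dependent lifetime utility, which need not be separable over time.

Given such a representation, define
\[
E_n(s)\triangleq\spn\{V_n((s,\cdot),f)-V_n((s,\cdot),f'):f,f'\in\cF^n\}\subseteq\cO(\cM).
\]
The \emph{linear rank} is $R_n\triangleq\max_s\dim E_n(s)$. It may be infinite.

\subsection{Main Result}

A sequence is \emph{polynomial} if it is bounded by a polynomial in $n$. It is \emph{subexponential} if its terms are finite and at most $e^{o(n)}$.

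\begin{thm}[Classification]\label{thm:main}
Consider an analytic stationary PA model that satisfies Assumption~\ref{as:memory}.

(i) If the model is not expected utility, then $p_n\geq1+(3/2)^{\lfloor(n-n_0)/3\rfloor}$ for all $n\geq n_0$.

(ii) If the model is expected utility, then for all $n,L\geq1$,
\[
p_n\leq R_n\qquad\text{and}\qquad p_{n+L}\geq\min\{R_n,|\cS|^{L-1}\}.
\]

(iii) The sequence $(p_n)$ is bounded, polynomial or subexponential if and only if the model is expected utility and $(R_n)$ has the same property. In the bounded case, $\sup_np_n=\sup_nR_n$.
\end{thm}
\noindent
By part (ii), infinite linear rank at one horizon makes the promise dimension a fixed positive fraction of the dimension of the plan itself at all later horizons.

\begin{cor}[Few criteria force expected utility]\label{cor:criteria}
Consider an analytic stationary PA model that satisfies Assumption~\ref{as:memory}. Suppose that, for each $n$ and $s$, there are $e^{o(n)}$ continuous functions on $\cF^n$ such that plans with equal values are indifferent at every state $(s,m)$. Then the model is expected utility, and every $R_n$ is finite.
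\end{cor}
\noindent
The functions are arbitrary. They may be moments, or evaluations under competing statistical models, or utilities promised to a list of types.

The lower bound is already visible with finitely many types. Suppose the model is not expected utility. By Proposition~\ref{prop:dimension}(ii), almost every set of $N$ memory values requires $N$ coordinates once the horizon exceeds a bound of order $\log N$.

\section{Dynamic Programming}\label{sec:DP}

The classification also determines how memory and plan summaries evolve.

\begin{cor}[Dual linear recursions]\label{cor:DP}
Consider an analytic stationary PA model that satisfies Assumption~\ref{as:memory} and has subexponential $(p_n)$. For $n\geq1$ and $x=(s,m)$, there are scalars $k_n(x)$, vectors $\ell_n(x)\neq0$ and $\alpha_n(s,f)$ of length $\dim E_n(s)$, vectors $a_n(s,c)$, and matrices $A_n(s,c,s')$ such that
\begin{align}
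V_n(x,f)&=k_n(x)+\langle\ell_n(x),\alpha_n(s,f)\rangle,\label{eq:bilinear}\\
\beta_{s'}(x,c)\,\ell_n(\Gamma(x,c,s'))&=A_n(s,c,s')\,\ell_{n+1}(x),\label{eq:filter}\\
\alpha_{n+1}(s,(c,f_+))&=a_n(s,c)+\sum_{s'\in\cS}A_n(s,c,s')^{\top}\alpha_n(s',f_+(s')).\label{eq:alpha}
\end{align}
For $n\geq2$, two PA states with the same physical state rank $\cF^n$ identically if and only if their vectors $\ell_n$ are positive multiples of each other.
\end{cor}
\noindent
The ray of $\ell_n(x)$ is thus exactly the memory relevant for choice. The canonical PA state of~\cite{Haskell} can be finer, because it also records comparisons across histories. Eq.~\eqref{eq:filter} has the form of an unnormalized Bayes update, whether the memory describes beliefs or tastes. The matrices may have negative entries, as in~\cite{Jaeger,LSS}.

Suppose feasible consumption is a nonempty compact set $\mathcal A(s)\subset\cC$ that depends only on the physical state. Let $\mathcal Z_n(s)$ collect the vectors $\alpha_n(s,f)$ of feasible plans. Then the optimal value $J_n$, on the scale of $V_n$, satisfies
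\begin{align*}
\mathcal Z_{n+1}(s)&=\bigcup_{c\in\mathcal A(s)}\Bigl(a_n(s,c)+\sum_{s'}A_n(s,c,s')^{\top}\mathcal Z_n(s')\Bigr),\\
J_n(x)&=k_n(x)+\max_{\alpha\in\mathcal Z_n(s)}\langle\ell_n(x),\alpha\rangle.
\end{align*}
This is the recursion of~\cite{SS}, although no hidden state was assumed.

\section{Examples}\label{sec:examples}

The first three examples are analytic versions of models in the taxonomy of~\cite{Haskell}. Each has one memory coordinate. In them $I=\R$, $\beta\in(0,1]$, and $u$ is analytic with $u'>0$. All expectations have full support. The following test is convenient.

\begin{prop}[Additive time aggregators]\label{prop:test}
Consider an analytic stationary PA model with $I=\R$ that satisfies Assumption~\ref{as:memory}(i). Suppose $F(x,c,v)=u(x,c)+\beta M(x,v)$, where $\partial_cu>0$ and $M(x,(z,\ldots,z))=z$. If the model is expected utility, then
\[
M(x,v)=\eta(x)^{-1}\log\sum_s\pi_s(x)e^{\eta(x)v_s}
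\]
for positive probabilities $\pi_s(x)$, where $\eta(x)=0$ means the arithmetic mean. Moreover, $\eta(\Gamma(x,c,s))=\beta\eta(x)$ for all $x,c,s$.
\end{prop}

\subsection{Pure Beliefs}

Here $\cS=\{0,1\}$, $\cM=(0,1)$, $F=u(c)+\beta M(x,v)$ and $U_0=u(c)$.

\begin{example}[Learning with smooth ambiguity]
Two i.i.d.\ models give shock $1$ the distinct probabilities $q_0,q_1\in(0,1)$. The memory $m$ is the posterior probability of model $1$. Following~\cite{KMM}, take
\[
M(x,v)=-\tau\log\bigl(me^{-\mathbb E_1[v]/\tau}+(1-m)e^{-\mathbb E_0[v]/\tau}\bigr),\qquad\tau>0.
\]
At a constant plan in $\cF^1$, the marginal rate of substitution between the two shocks equals the predictive odds, so memory is relevant. The derivative of $z\mapsto M(x,(0,z))$ is nonconstant and stays between $q_0$ and $q_1$. For the aggregators of Proposition~\ref{prop:test}, this derivative is constant or has limits $0$ and $1$. Hence $p_n$ grows exponentially for every finite $\tau$. In the ambiguity-neutral limit, $U_n$ is affine in $m$ and $p_n=2$ for all $n\geq1$.
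\end{example}

\begin{example}[Multiplier preferences with confidence]
Let $\gamma(x,c,s')=as'+(1-a)m$ with $a\in(0,1)$. Take $M(x,v)=-\tau(m)\log\mathbb E[e^{-v/\tau(m)}]$, where $\tau$ is positive, analytic and strictly increasing. At a plan in $\cF^1$ with unequal terminal consumptions, the marginal rate of substitution between them varies with $m$. Proposition~\ref{prop:test} would require $\tau$ to take the same value after both shocks, which it does not. Hence $p_n$ grows exponentially.
\end{example}

\subsection{Pure Tastes}

\begin{example}[Additive habit]\label{ex:habit}
Let $\cC=\cM=(0,1)$ and $\gamma=am+(1-a)c$ with $a\in(0,1)$. Take $F=u(c-m)+\beta\mathbb E[v]$ and $U_0=u(c-m)$. After a triangular linear change of plan coordinates $f\mapsto y$,
\[
U_n=\sum_\nu\beta^{|\nu|}\Pr(\nu)\,u(y_\nu-a^{|\nu|}m).
\]
So $p_n$ is the largest dimension of the span of the functions $m\mapsto u'(y_\nu-a^{|\nu|}m)$. For $n\geq1$, a strictly concave quadratic $u$ gives $p_n=2$, and $u(z)=-e^{-z}$ gives $p_n=n+1$. For $u(z)=\log(1+z)$, these functions generically have distinct poles, so $p_n=\dim\cF^n$. Bounded, linear and exponential growth all occur within expected utility.
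\end{example}

\subsection{Sharpness}

\begin{example}[Equality in the expansion inequality]\label{ex:sharp}
Let $\cS=\{0,1\}$, $\Theta=\cC=(1,2)$, $I=(0,\infty)$ and $T=2n+2$. Set $d_{00}=d_{01}=n$ and $d_{10}=d_{11}=2n$. For each node $i$ of date $2$, let $U_i=\sum_{\mu\geq i}\theta^{\min\{|\mu|-2,\,d_i\}}f(\mu)$, so that $p_i=d_i+1$. Let
\[
U=f(o)+f(0)+f(1)+U_{00}U_{01}+U_{10}+U_{11}.
\]
The triple $(00,10;01)$ is a violation. Since $U$ has degree $2n$ in $\theta$, we have $p=2n+1$. Both sides of Eq.~\eqref{eq:expansion} equal $2n$.
\end{example}

\begin{example}[The growth rate]\label{ex:rate}
Use the habit transition of Example~\ref{ex:habit}, with $I=(0,\infty)$, $U_0=c+m$ and $F=c+m+(\mathbb E[v])^2$. Assumption~\ref{as:memory} holds with $n_0=1$. The model is not expected utility, since the left side of identity~\eqref{eq:star} below vanishes and its right side does not. But $U_n$ is a polynomial of degree $2^n$ in $m$, so $p_n\leq2^n+1$ for every $\cS$. The base $(3/2)^{1/3}$ in Theorem~\ref{thm:main}(i) therefore cannot be replaced by a number above $2$.
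\end{example}

\begin{example}[The memory assumptions]
If $\gamma(x,c,s')=c$, memory is overwritten in each period. Current consumption and the $|\cS|$ continuation utilities are then sufficient, whatever the aggregator. If preferences do not depend on memory, then $p_n=1$, again for every aggregator. Neither part of Assumption~\ref{as:memory} can be dropped.
\end{example}

\section{Conclusion}\label{sec:conclusion}

For analytic, strictly monotone recursions, violations of the sure-thing principle multiply the dimension needed to describe a plan to all histories at once. In stationary models with persistent and relevant memory, subexponential descriptions exist only under expected utility. They can then be taken linear, and memory follows the dual linear update. Beliefs and tastes lead to the same structure in this class.

These results concern exact summaries of all plans. They do not bound the cost of approximation, or of solving one decision problem with observed memory. Approximate summaries and kinked aggregators remain open. So does the best universal growth base, which lies between $(3/2)^{1/3}$ and $2$.

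\appendix

\section{Mathematical Background}

\subsection{Analytic Functions}

On a connected open set, the zeros of a nonzero analytic function form a closed, nowhere dense null set. Hence $\cO(\Theta)$ has no zero divisors. The dimension of a space of functions is the supremum of the ranks of its finite evaluation matrices. We use two consequences throughout.

First, if $g_1,\ldots,g_N$ are analytic on $\Theta\times\cF$, then $\dim\spn\{g_a(\cdot,f)\}$ attains its maximum on an open dense set of plans $f$. Second, a finite-dimensional space of functions is closed under pointwise limits. It is therefore closed under differentiation and integration with respect to a parameter.

The next lemma is the classical linear analogue of the Cauchy--Davenport inequality; see~\cite{HLX} for a general form.

\begin{lem}[Products]\label{lem:product}
If $A,B\subseteq\cO(\Theta)$ are nonzero finite-dimensional spaces, then the products $\xi\eta$ with $\xi\in A$ and $\eta\in B$ span a space of dimension at least $\dim A+\dim B-1$.
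\end{lem}
\begin{proof}
Assign to each nonzero function the lexicographically least exponent in its Taylor series at a fixed point. These exponents add under multiplication, and a space of dimension $r$ has exactly $r$ of them. If those of $A$ and $B$ are $a_1<\cdots<a_r$ and $b_1<\cdots<b_l$, then the products have the distinct exponents $a_1+b_1<\cdots<a_r+b_1<\cdots<a_r+b_l$.
\end{proof}

\begin{lem}[Functional dependence]\label{lem:dependence}
Let $H,H'$ be analytic on a connected open set $\Omega$, with $dH$ nowhere zero. Then $H'=g\circ H$ for some function $g$ if and only if $dH\wedge dH'=0$ everywhere. In that case $g$ is analytic on the open interval $H(\Omega)$. If $H$ and $H'$ both have a positive derivative in some common coordinate, then $g'>0$.
\end{lem}
\begin{proof}
Taking $H$ as a local coordinate gives necessity, and gives sufficiency locally with an analytic $g$. Join any two points by a finite chain of overlapping connected open sets $O_l$ on which $H'=g_l\circ H$. Suppose $g_1,\ldots,g_l$ have been glued to one analytic function on the interval $H(O_1\cup\cdots\cup O_l)$. This function agrees with $g_{l+1}$ on the nonempty open set $H(O_l\cap O_{l+1})$. The two domains intersect in an interval, so the functions agree on that whole intersection and can be glued. Thus $H'$ takes equal values at points where $H$ does. The last claim is the chain rule.
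\end{proof}

\subsection{Finite Determination}

\begin{thm}[Sontag~\cite{Sontag}]\label{thm:sontag}
Let $U$ be analytic on $\Theta\times\cF$, where $\Theta$ is open and connected and $\cF$ is open in $\R^k$. There are $\theta_1,\ldots,\theta_{2k+1}$ such that, for all $f,f'$, the equalities $U(\theta_a,f)=U(\theta_a,f')$ for all $a$ imply $U(\cdot,f)=U(\cdot,f')$.
\end{thm}
\noindent
This theorem is used only for Proposition~\ref{prop:dimension}(iii).

\section{Proofs for Section~\ref{sec:prelim} (Preliminaries)}\label{app:prelim}

Define the \emph{weights} $w_\nu(\theta,f)>0$ by $w_o=1$ and $w_{\nu s}=w_\nu\,\partial F_\nu/\partial v_s$, with the derivative evaluated as in Eq.~\eqref{eq:recursion}. The chain rule gives $\partial_\mu U=w_\nu\,\partial_\mu U_\nu$ for $\mu\geq\nu$. Consequently,
\begin{equation}\label{eq:nested}
w_\mu(\cdot,f)\,\cT_\mu(f)\subseteq w_\nu(\cdot,f)\,\cT_\nu(f)\qquad\text{for }\mu\geq\nu.
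\end{equation}
Also, $\partial_\mu U_\nu>0$ for every terminal node $\mu\geq\nu$.

Fix a node $k$. If $i$ is disjoint from $k$, then $U_i$ and $\cT_i$ do not depend on $f|_k$. If $i$ is disjoint from $k$ or equal to $k$, then $w_i$ depends on $f|_k$ only through $U_k$. Indeed, replacing $U_k$ by a free variable $z\in I$ in the recursion gives a positive analytic function $\hat w_i(\theta,f,z)$, independent of $f|_k$, such that
\begin{equation}\label{eq:through}
w_i(\theta,f)=\hat w_i(\theta,f,U_k(\theta,f)).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:dimension}}

\step{Step 1: Part (i)} The inequalities follow from Eq.~\eqref{eq:nested} and the positivity of terminal marginal utilities. We have $p_\nu=1$ exactly when, for all $\theta,\theta'$ and $f$, the gradients of $U_\nu(\theta,\cdot)$ and $U_\nu(\theta',\cdot)$ in $f|_\nu$ are proportional. By Lemma~\ref{lem:dependence}, this means that the conditional preferences coincide.

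\step{Step 2: Part (ii)} Choose a plan $f^*$ and nodes $\mu_1,\ldots,\mu_N$ such that the functions $\partial_{\mu_b}U(\cdot,f^*)$ are linearly independent. Then $\det[\partial_{\mu_b}U(\theta_a,f^*)]$ is a nonzero analytic function of $(\theta_1,\ldots,\theta_N)$, so it is nonzero almost everywhere. At such a tuple, $f\mapsto(U(\theta_a,f))_{a\leq N}$ is injective on a small $N$-dimensional cube through $f^*$. A sufficient statistic is continuous and injective on that cube. By invariance of domain it has at least $N$ coordinates.

\step{Step 3: Part (iii)} Theorem~\ref{thm:sontag} gives a map $\alpha=(U(\theta_a,\cdot))_a:\cF\to\R^N$ with the required fibers and $N\geq2p+1$. Its rank is at most $p$ everywhere. We now use Whitney's projection argument. The map $(z,f,f')\mapsto z(\alpha(f)-\alpha(f'))$, for $z\in\R$, has rank at most $2p+1$. If $N>2p+1$, it omits some vector by Sard's theorem. Projecting along that vector lowers $N$ by one, preserves the fibers of $\alpha$, and does not raise its rank. Repeat until $N=2p+1$. \qed

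\section{Proofs for Section~\ref{sec:expansion} (Expansion)}

\begin{lem}[Exchange rates]\label{lem:rates}
A triple $(i,j;k)$ of pairwise disjoint nodes is not a violation if and only if $w_j/w_i$ is independent of $f|_k$.
\end{lem}
\begin{proof}
Fix $\theta$, a continuation $g\in\cF_k$, and the coordinates of $f$ that are not below $i$ or $j$. Regard $H=U(\theta,f)$ and $H'=U(\theta,g_kf)$ as functions on $\cF_i\times\cF_j$. Then
\[
dH=w_i\,dU_i+w_j\,dU_j,\qquad dH'=w_i'\,dU_i+w_j'\,dU_j,
\]
where the primed weights are evaluated at $g_kf$. The forms $dU_i$ and $dU_j$ are nowhere zero and involve disjoint coordinates. So $dH\wedge dH'=0$ if and only if $w_j/w_i=w_j'/w_i'$. By Lemma~\ref{lem:dependence}, this holds everywhere if and only if $H$ and $H'$ induce the same ranking. The triple is not a violation exactly when these rankings agree for every choice of the fixed data.
\end{proof}

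\subsection{Proof of Theorem~\ref{thm:expansion}}

\step{Step 1: A generic plan} Let $\rho=w_j/w_i$ and
\[
\cV(f)\triangleq\cT_i(f)+\rho(\cdot,f)\,\cT_j(f),\qquad D\triangleq\max_f\dim\cV(f).
\]
By Eq.~\eqref{eq:nested}, $w_i\cV\subseteq w_\nu\cT_\nu$, so $D\leq p_\nu$. By Eq.~\eqref{eq:through}, there is an analytic function $\rho'(\theta,f)$ with
\begin{equation}\label{eq:rho}
\partial_\mu\rho=\rho'\,\partial_\mu U_k\qquad\text{for all }\mu\geq k.
\end{equation}
By Lemma~\ref{lem:rates}, $\rho'$ is not identically zero. Choose $f^*$ such that $\rho'(\cdot,f^*)\neq0$ in $\cO(\Theta)$ and the four spaces $\cT_i,\cT_j,\cT_k,\cV$ all have maximal dimension. This is possible because each condition holds on an open dense set.

\step{Step 2: Offsetting changes} Vary only $f|_k$, near $f^*|_k$. The spaces $\cT_i$ and $\cT_j$ stay fixed. Consider
\[
L_f:\cT_i\oplus\cT_j\to\cO(\Theta),\qquad L_f(\xi,\eta)=\xi+\rho(\cdot,f)\,\eta.
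\]
At $f^*$, its kernel has dimension $e\triangleq p_i+p_j-D$. If $e=0$, then $p_\nu\geq p_i+p_j$. Adding $p_\nu\geq p_k$ gives Eq.~\eqref{eq:expansion}. So assume $e\geq1$.

Choose $D$ points of $\Theta$ such that evaluation at these points, composed with $L_{f^*}$, has rank $D$. For $f$ near $f^*$, the composed map still has rank $D$, so its kernel has dimension $e$ and varies analytically with $f$. That kernel contains $\ker L_f$, whose dimension is at least $e$ by maximality of $D$. The two kernels are therefore equal. Hence each $(\xi,\eta)\in\ker L_{f^*}$ extends to an analytic family $(\xi_f,\eta_f)\in\cT_i\oplus\cT_j$ with
\[
\xi_f+\rho(\cdot,f)\,\eta_f=0.
\]

\step{Step 3: Differentiation} Apply $\partial_\mu$ at $f^*$, for $\mu\geq k$. By Eq.~\eqref{eq:rho},
\[
\rho'\,\eta\,\partial_\mu U_k=-\partial_\mu\xi_f-\rho\,\partial_\mu\eta_f\in\cV(f^*).
\]
Let $N$ be the projection of $\ker L_{f^*}$ on $\cT_j$. It has dimension $e$, because $\eta$ determines $\xi$. We have shown that $\cV(f^*)$ contains $\rho'(\cdot,f^*)\,\eta\,\zeta$ for all $\eta\in N$ and $\zeta\in\cT_k(f^*)$.

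\step{Step 4: Counting dimensions} Multiplication by $\rho'(\cdot,f^*)$ is injective on $\cO(\Theta)$. Lemma~\ref{lem:product} therefore gives $D\geq e+p_k-1$. Substituting for $e$ yields
\[
2p_\nu\geq2D\geq p_i+p_j+p_k-1,
\]
which is Eq.~\eqref{eq:expansion}. \qed

\subsection{Proof of Corollary~\ref{cor:rare}}

Let $\Phi_\nu=\log_{3/2}\max\{p_\nu-1,1\}$. This quantity is nonnegative and does not increase along any path. At a critical node, Theorem~\ref{thm:expansion} gives a grandchild $i$ with $1\leq p_i-1\leq\frac23(p_\nu-1)$, so $\Phi_i\leq\Phi_\nu-1$. If $\nu_t$ is the random node at date $t$, it follows that
\[
q^2\Pr(\nu_t\text{ is critical})\leq\mathbb E[\Phi_{\nu_t}-\Phi_{\nu_{t+2}}],\qquad t\leq T-2.
\]
The right sides sum to at most $2\Phi_o\leq2\log_{3/2}p$. \qed

\section{Proofs for Section~\ref{sec:linear} (Linear Memory)}

For a set $K$ of pairwise disjoint nodes, let $D(K)\triangleq\max_f\dim\sum_{i\in K}w_i(\cdot,f)\cT_i(f)$. By Eq.~\eqref{eq:nested}, $D(K)\leq p$.

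\begin{lem}[Redundant nodes are linear]\label{lem:redundant}
Let $B$ be a nonempty set of pairwise disjoint nodes, and let $k$ be disjoint from all of them. Suppose $D(B\cup\{k\})=D(B)$, and no triple $(i,j;k)$ with $i,j\in B$ is a violation. Then $k$ is $p$-linear.
\end{lem}
\begin{proof}
\emph{Step 1: A change of scale.} Fix $j\in B$ and $z_0\in I$. With the functions of Eq.~\eqref{eq:through}, define
\[
V(\theta,f)\triangleq\int_{z_0}^{U_k(\theta,f)}\frac{\hat w_k(\theta,f,z)}{\hat w_j(\theta,f,z)}\,dz.
\]
The integrand is positive and independent of $f|_k$. Hence $g\mapsto V(\theta,g_kf)$ represents the conditional preference at $(\theta,f,k)$, and $\partial_\mu V=(w_k/w_j)\,\partial_\mu U_k$ for $\mu\geq k$.

\step{Step 2: Generic plans} By Lemma~\ref{lem:rates}, the space $E(f)\triangleq\sum_{i\in B}(w_i/w_j)\cT_i(f)$ does not depend on $f|_k$. Take $f$ in the dense set where $\dim E(f)=D(B)$. Since $D(B\cup\{k\})=D(B)$, we have $\partial_\mu V(\cdot,g_kf)\in E(g_kf)=E(f)$ for every $g\in\cF_k$ and $\mu\geq k$. Integrating along a segment in $\cF_k$ gives
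\[
\Delta_f(\cdot,g)\triangleq V(\cdot,g_kf)-V(\cdot,f)\in E(f).
\]

\step{Step 3: All plans} For these $f$, every determinant $\det[\Delta_f(\theta_a,g_b)]$ of size $p+1$ vanishes. By continuity the same holds for all $f$. So, for each $f$, the functions $\Delta_f(\cdot,g)$ span a space of dimension at most $p$. Let $\ell$ list a basis of it, and write $\Delta_f(\theta,g)=\langle\ell(\theta),\alpha(g)\rangle$. The coordinates $\alpha(g)$ are fixed linear combinations of finitely many values $\Delta_f(\theta_a,g)$, so they are continuous. Pad both vectors with zeros if necessary.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}

Call a node \emph{bad} if it is not $p$-linear.

\step{Step 1: Three facts}

(a) \emph{A bad node has $p_\nu\geq2$, and its ancestors are bad.} If $p_\nu=1$, then $\nu$ is $1$-linear by Proposition~\ref{prop:dimension}(i). If $\nu$ is $p$-linear and $\mu\geq\nu$, restrict the representation to plans that vary only below $\mu$. By strict monotonicity, this represents the conditional preference at $\mu$.

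(b) \emph{If $j$ and $k$ are distinct children of $\nu$ and $k$ is bad, then $p_j<p_\nu$.} Otherwise $D(\{j,k\})\leq p_\nu=p_j=D(\{j\})$, and Lemma~\ref{lem:redundant} applies with $B=\{j\}$.

(c) \emph{A set $K$ of pairwise disjoint nodes that contains no violation has at most $p$ bad members.} At a plan attaining $D(K)$, choose $B\subseteq K$ with $|B|\leq p$ whose spaces already span the whole sum. Then $D(B)=D(K)$, and Lemma~\ref{lem:redundant} applies to each $k\in K\setminus B$.

\step{Step 2: The induction} Fix a date $t$, and put $Q=|\cS|p^2$. We claim that if $p_\nu-1<(3/2)^h$, then at most $Q^h$ bad nodes of date $t$ lie below $\nu$. For $h=0$ there are none, by (a).

Let $h\geq1$. We may assume that $|\nu|\leq t$, that $\nu$ is bad, and that $p_\nu-1\geq(3/2)^{h-1}$. Define
\[
\cD\triangleq\{\mu\geq\nu:\ |\mu|\leq t,\ \mu\text{ is bad},\ p_\mu-1\geq(3/2)^{h-1}\}.
\]
This is a tree rooted at $\nu$. A violation among its nodes would give $p_\nu-1\geq(3/2)^h$ by Theorem~\ref{thm:expansion}. So there is none, and by (c) the tree has at most $p$ leaves.

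\step{Step 3: Exits} An \emph{exit} is a bad node of date at most $t$ that lies outside $\cD$ and has its parent in $\cD$. By (b), the parent of an exit is either a leaf of $\cD$, or has strictly larger promise dimension than each of its children in $\cD$. Promise dimensions in $\cD$ lie between $2$ and $p$. Each path from $\nu$ to a leaf therefore contains at most $p-1$ parents of exits. Hence there are at most $|\cS|p(p-1)$ exits.

A bad node of date $t$ below $\nu$ is a leaf of $\cD$ or lies below an exit. The induction hypothesis applies to each exit. The number of such nodes is thus at most
\[
p+|\cS|p(p-1)Q^{h-1}\leq Q^h.
\]
To finish, take $\nu=o$ and $h=1+\lfloor\log_{3/2}p\rfloor$. \qed

\section{Proofs for Section~\ref{sec:PA} (PA States)}

By Assumption~\ref{as:memory}(i) and analyticity, there is one $c^*\in\cC$ at which none of the determinants $\det\partial_m\gamma((s,m),c^*,s')$ vanishes identically in $m$. Let $\gamma_\nu:\cM\to\cM$ send the initial memory to the memory at node $\nu$, when $c^*$ is consumed at all earlier dates. Analytic maps whose Jacobian is not identically zero are closed under composition. So the image of $\gamma_\nu$ has nonempty interior, and
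\begin{equation}\label{eq:injective}
g\mapsto g\circ\gamma_\nu\quad\text{is injective on }\cO(\cM).
\end{equation}
In the model with horizon $n$, a node $\nu\neq o$ with last shock $s_\nu$ therefore has $p_\nu\geq p_{n-|\nu|}(s_\nu)$. In particular,
\begin{equation}\label{eq:monotone}
p_{n+1}(s)\geq p_n\qquad\text{for all }s\text{ and }n.
\end{equation}

\subsection{A Test for Expected Utility}

In this subsection, $\partial_sF$ denotes the derivative of $F$ in the continuation utility after shock $s$. For $s\neq s'$ and $a\neq a'$ in $\cS$, define
\[
\Lambda_{ss'}\triangleq\partial_s\log\frac{\partial_sF}{\partial_{s'}F},\qquad
\chi_{aa'}\triangleq-\frac{\partial_a\partial_{a'}F}{\partial_aF\,\partial_{a'}F}.
\]
Consider the identity
\begin{equation}\label{eq:star}
\Lambda_{ss'}(x,c,y)=\chi_{aa'}(x',c',v)\qquad\text{whenever }x'=\Gamma(x,c,s)\text{ and }y_s=F(x',c',v).
\end{equation}
Its free variables are $x\in\cX$, $c,c'\in\cC$, $v\in I^{\cS}$, and $y_b\in I$ for $b\neq s$.

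\begin{lem}\label{lem:EU}
Under Assumption~\ref{as:memory}(i), the model is expected utility if and only if~\eqref{eq:star} holds for all $s\neq s'$ and $a\neq a'$. If~\eqref{eq:star} fails, then for some initial physical state the triple $(sa,s';sa')$ is a violation at every horizon $n\geq2$.
\end{lem}
\begin{proof}
\emph{Step 1: Failure gives violations.} Fix $n\geq2$. Let $c$ and $c'$ be consumption at the root and at node $s$. Let $y$ and $v$ be the continuation utilities at the children of these two nodes. Then
\[
\frac{w_{sa}}{w_{s'}}=\frac{\partial_sF(x,c,y)}{\partial_{s'}F(x,c,y)}\,\partial_aF(x',c',v),
\qquad
\frac{\partial}{\partial v_{a'}}\log\frac{w_{sa}}{w_{s'}}=\partial_{a'}F(x',c',v)\,(\Lambda_{ss'}-\chi_{aa'}),
\]
where the derivative includes the effect of $v_{a'}$ on $y_s$.

The map $(m,f)\mapsto(m,c,c',v,(y_b)_{b\neq s})$ is a submersion. Indeed, each listed utility has a positive derivative in a terminal consumption that affects no other listed coordinate. The image of the map is therefore open. If the analytic identity~\eqref{eq:star} fails for some physical state, it fails at a point of this image. There, $w_{sa}/w_{s'}$ varies with terminal consumption below $sa'$. By Lemma~\ref{lem:rates}, $(sa,s';sa')$ is a violation.

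Under Eq.~\eqref{eq:EU}, $V_3$ is additive across the plans below $sa$, $s'$ and $sa'$, so this triple is not a violation. Hence expected utility implies~\eqref{eq:star}. For the converse, assume~\eqref{eq:star}.

\step{Step 2: A utility scale} Let $x'=\Gamma(x,c,s)$, and hold $x$, $c$, $s'$ and $(y_b)_{b\neq s}$ fixed. By~\eqref{eq:star}, $\chi_{aa'}(x',\cdot,\cdot)$ does not depend on $(a,a')$ and is a function of $F(x',\cdot,\cdot)$. So at such $x'$ all the $\chi_{aa'}$ coincide and satisfy $d\chi_{aa'}\wedge dF=0$, with differentials taken in $(c',v)$. These identities are analytic. By Assumption~\ref{as:memory}(i), they hold on an open subset of each $\{s\}\times\cM$, and hence on all of $\cX$.

Lemma~\ref{lem:dependence} now gives a function $\lambda(x,\cdot)$ on the open interval $I_x\triangleq F(x,\cC,I^{\cS})$ with
\begin{equation}\label{eq:lambda}
\chi_{aa'}(x,c,v)=\lambda(x,F(x,c,v)).
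\end{equation}
By the implicit function theorem, the set $\{(x,z):z\in I_x\}$ is open and $\lambda$ is analytic on it. Fix $(c^0,v^0)$ and put $z_0(x)=F(x,c^0,v^0)$. On the same set, define the analytic function
\[
\phi(x,z)\triangleq\int_{z_0(x)}^{z}\exp\Bigl(\int_{z_0(x)}^{z_1}\lambda(x,z_2)\,dz_2\Bigr)dz_1.
\]
With primes denoting derivatives in the last argument, $\phi'>0$ and $\phi''=\lambda\phi'$.

\step{Step 3: Additivity} By Eq.~\eqref{eq:lambda}, for $a\neq a'$,
\[
\partial_a\partial_{a'}\,\phi(x,F)=\phi'\,(\partial_a\partial_{a'}F+\lambda\,\partial_aF\,\partial_{a'}F)=0.
\]
Since $I^{\cS}$ is a box, there are analytic functions $\psi_s$ with $\psi_s'>0$ and
\begin{equation}\label{eq:additive}
\phi(x,F(x,c,y))=\sum_s\psi_s(x,c,y_s).
\end{equation}

\step{Step 4: Matching the scales} Eq.~\eqref{eq:additive} gives $\Lambda_{ss'}=\psi_s''/\psi_s'$. Let $x'=\Gamma(x,c,s)$. By~\eqref{eq:star} and~\eqref{eq:lambda},
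\[
\frac{\psi_s''(x,c,z)}{\psi_s'(x,c,z)}=\lambda(x',z)=\frac{\phi''(x',z)}{\phi'(x',z)}\qquad\text{for }z\in I_{x'}.
\]
Integrating twice gives
\begin{equation}\label{eq:match}
\psi_s(x,c,z)=r_s(x,c)+\beta_s(x,c)\,\phi(x',z)\qquad\text{for }z\in I_{x'},
\end{equation}
where $r_s=\psi_s(x,c,z_0(x'))$ and $\beta_s=\psi_s'(x,c,z_0(x'))>0$ are analytic. For $n\geq1$ we have $U_n(x,f)\in I_x$, so we may set $V_n(x,f)=\phi(x,U_n(x,f))$. Eqs.~\eqref{eq:additive} and~\eqref{eq:match} verify Definition~\ref{def:EU}, with $r=\sum_sr_s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\step{Step 1: Part (i)} Apply Theorem~\ref{thm:expansion} to the violation from Lemma~\ref{lem:EU}, at horizon $n+3$. Its three nodes have date at most $2$. By Eqs.~\eqref{eq:injective} and~\eqref{eq:monotone}, each has promise dimension at least $p_n$. Hence
\[
p_{n+3}-1\geq\tfrac32(p_n-1).
\]
Assumption~\ref{as:memory}(ii) and Proposition~\ref{prop:dimension}(i) give $p_{n_0}\geq2$. Since $(p_n)$ is nondecreasing, part (i) follows.

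\step{Step 2: The upper bound in (ii)} By Lemma~\ref{lem:dependence}, the gradients of $V_n(x,\cdot)$ and $U_n(x,\cdot)$ differ by a positive factor. We may therefore compute promise dimensions from $V_n$. If $E_n(s)$ has finite dimension, it contains every derivative $\partial_\mu V_n((s,\cdot),f)$. Thus $p_n\leq R_n$.

\step{Step 3: The lower bound in (ii)} Choose $s^*$ with $\dim E_n(s^*)=R_n$. As $g$ and $\mu$ vary, the functions $\partial_\mu V_n((s^*,\cdot),g)$ span a space of dimension at least $R_n$. Indeed, if that span has finite dimension, it contains $E_n(s^*)$ by integration.

Consume $c^*$ at all dates before $L$. Iterating Eq.~\eqref{eq:EU} gives
\[
V_{n+L}((s,m),f)=B_0(m)+\sum_{|\nu|=L}B_\nu(m)\,V_n\bigl((s_\nu,\gamma_\nu(m)),f|_\nu\bigr),
\]
where each $B_\nu$ is positive. There are $|\cS|^{L-1}$ nodes $\nu$ with $s_\nu=s^*$. By Eq.~\eqref{eq:injective}, the derivatives of each corresponding summand span a space of dimension at least $R_n$ as $f|_\nu$ varies. They do not depend on the other continuations.

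Visit these nodes in turn. As long as fewer than $R_n$ derivatives have been selected, we can choose $f|_\nu$ and select a derivative outside the span of the earlier ones. The resulting plan has at least $\min\{R_n,|\cS|^{L-1}\}$ independent derivatives.

\step{Step 4: Part (iii)} The ``if'' direction is $p_n\leq R_n$. Conversely, suppose $(p_n)$ is subexponential, which includes the other two cases. By (i), the model is expected utility. For each $n$, we have $p_{n+L}<|\cS|^{L-1}$ when $L$ is large, and then (ii) gives $R_n\leq p_{n+L}$. So every $R_n$ is finite, and $\sup_nR_n=\sup_np_n$. For large $n$ we may take $L=n$, which gives $p_n\leq R_n\leq p_{2n}$. This proves the remaining claims. \qed

\subsection{Proof of Corollary~\ref{cor:criteria}}

By Proposition~\ref{prop:dimension}(ii), $(p_n)$ is subexponential. Apply Theorem~\ref{thm:main}(iii). \qed

\section{Proofs for Sections~\ref{sec:DP} and~\ref{sec:examples}}

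\subsection{Proof of Corollary~\ref{cor:DP}}

\step{Step 1: Coordinates} By Theorem~\ref{thm:main}, the model is expected utility and each $E_n(s)$ has finite dimension. Fix reference plans $f^n\in\cF^n$, and put $k_n(x)=V_n(x,f^n)$. Let $\ell_n(s,\cdot)$ list a basis of $E_n(s)$, and let $\alpha_n(s,f)$ be the coordinates of $V_n((s,\cdot),f)-k_n(s,\cdot)$ in this basis. This gives Eq.~\eqref{eq:bilinear}. The vectors $\alpha_n(s,f)$ span the coordinate space, and $\alpha_n(s,f^n)=0$. Also $\ell_n(x)\neq0$, because $V_n(x,\cdot)$ is not constant.

\step{Step 2: Recursions} Change only $f_+(s')$ in Eq.~\eqref{eq:EU}. This shows that, for each $g\in E_n(s')$, the function
\[
m\mapsto\beta_{s'}((s,m),c)\,g(\gamma((s,m),c,s'))
\]
lies in $E_{n+1}(s)$. Applying this to the basis gives Eq.~\eqref{eq:filter}. Let $a_n(s,c)$ be the value of $\alpha_{n+1}(s,\cdot)$ at the plan that consumes $c$ and then follows $f^n$ after every shock. Subtracting Eq.~\eqref{eq:EU} at that plan from Eq.~\eqref{eq:EU} at $(c,f_+)$ gives
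\[
\langle\ell_{n+1}(x),\alpha_{n+1}(s,(c,f_+))-a_n(s,c)\rangle=\sum_{s'}\langle A_n(s,c,s')\ell_{n+1}(x),\alpha_n(s',f_+(s'))\rangle.
\]
The components of $\ell_{n+1}(s,\cdot)$ are linearly independent, so Eq.~\eqref{eq:alpha} follows.

\step{Step 3: Rays} Positively proportional vectors give the same ranking by Eq.~\eqref{eq:bilinear}. Conversely, let $n\geq2$, and suppose $x$ and $x'$ have the same physical state and the same ranking. By Lemma~\ref{lem:dependence}, $V_n(x',\cdot)=g(V_n(x,\cdot))$ with $g$ analytic and $g'>0$. Take terminal nodes $\mu,\mu'$ with different first shocks. By Eq.~\eqref{eq:EU}, $\partial_\mu\partial_{\mu'}$ annihilates both utilities. Hence $g''\,\partial_\mu V_n\,\partial_{\mu'}V_n=0$, and $g$ is affine with some slope $\kappa>0$. Then $\langle\ell_n(x')-\kappa\ell_n(x),\alpha_n(s,f)\rangle=0$ for all $f$, so $\ell_n(x')=\kappa\ell_n(x)$. \qed

\subsection{Proof of Proposition~\ref{prop:test}}

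By Lemma~\ref{lem:EU}, identity~\eqref{eq:star} holds, so we may use the functions constructed in its proof. Here $\chi_{aa'}$ does not depend on $c$, while $F$ is strictly increasing in $c$. By Eq.~\eqref{eq:lambda} and analyticity, $\lambda(x,\cdot)$ is a constant $\lambda(x)$. Thus $\phi'(x,z)$ is a positive multiple of $e^{\lambda(x)z}$.

Fix $(x,c)$ and write $x_s=\Gamma(x,c,s)$. By Eq.~\eqref{eq:match} and analyticity, $\psi_s'(x,c,z)=b_se^{\lambda(x_s)z}$ on $\R$, with $b_s>0$. Put $y=(z,\ldots,z)$ in Eq.~\eqref{eq:additive} and differentiate. A positive multiple of $e^{\beta\lambda(x)z}$ then equals $\sum_sb_se^{\lambda(x_s)z}$. Distinct exponentials are linearly independent and the $b_s$ are positive, so $\lambda(x_s)=\beta\lambda(x)$ for every $s$.

Set $\eta=\beta\lambda$, so that $\eta(x_s)=\beta\eta(x)$. If $\eta(x)\neq0$, Eq.~\eqref{eq:additive} says that $e^{\eta(x)M(x,v)}$ is an affine function of $\sum_sb_se^{\eta(x)v_s}$. If $\eta(x)=0$, it says that $M(x,v)$ is an affine function of $\sum_sb_sv_s$. The normalization on constant vectors gives the stated form, with $\pi_s$ proportional to $b_s$. \qed

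\section{Glossary of Notation}

\begin{center}\small
\begin{tabular}{ll}
\textbf{Symbol} & \textbf{Description}\\ \hline
$\theta\in\Theta$ & History before date $0$.\\
$o$, $\mu\geq\nu$ & Root of the event tree; $\mu$ lies below $\nu$.\\
$f|_\nu$, $g_\nu f$ & Restriction of $f$ below $\nu$; the plan $f$ with $g$ substituted there.\\
$U_\nu$, $w_\nu$ & Continuation utility at $\nu$; its marginal weight at the root.\\
$\cT_\nu(f)$ & Span of the marginal utilities at $\nu$, as functions of $\theta$.\\
$p_\nu$, $p$, $p_n$ & Promise dimension at $\nu$, at the root, and at horizon $n$.\\
$V_n$, $E_n(s)$, $R_n$ & Expected-utility representation, its difference space, and its linear rank.\\
$\ell_n$, $\alpha_n$ & Linear summaries of memory and of plans.
\end{tabular}
\end{center}

\end{document}
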